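# Unknown mixing times in reinforcement learning without a simulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how long a single trajectory must be for a learner to find an $\epsilon$-optimal policy in an average-reward MDP and stop. With $S$ states, $A$ actions, optimal bias span $H$, diameter $D$ and confidence $1-\delta$, the answer is $SA(H/\epsilon^2+D)\log(1/\delta)$ steps, with no further terms. The algorithm uses no generative model, no resets, and no bound on $H$, $D$ or the mixing time. In ergodic MDPs, the term $SAD$ is exactly the price of having to stop without knowing the mixing time.

## 1 INTRODUCTION

The average-reward criterion measures a policy by its behavior in the long run. A learner sees only a finite run, and cannot easily tell whether that run was long enough. Many algorithms therefore ask for a bound on the mixing time $T_{\rm mix}$. Zahavy et al. (2019) removed this input from policy evaluation, apprenticeship learning and policy gradient by coupling from the past (Propp and Wilson, 1998). Their method starts simulations from all states, so it needs a generative model.

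With a generative model, policy optimization is now well understood. The optimal sample complexity is $\tilde\Theta(SAT_{\rm mix}/\epsilon^2)$ (Jin and Sidford, 2021; Wang et al., 2024), or more generally $\tilde\Theta(SAH/\epsilon^2)$ (Wang et al., 2022; Zurek and Chen, 2024, 2026). It can be attained without knowing $H$ (Zurek and Chen, 2025).

Continuing tasks, however, rarely come with a simulator. The agent has one trajectory and must travel to any state that it wishes to examine. Regret bounds (Jaksch et al., 2010; Zamir et al., 2026) provide neither a stopping rule nor a stationary policy that is good from every state. Tuynman et al. (2024) showed that no bound polynomial in $S$, $A$ and $H$ alone is possible here. They gave an algorithm that takes $\tilde O(SAD^2/\epsilon^2+S^2AD^3)$ steps. It emulates a generative model by the method of Tarbouriech et al. (2021), which collects $n$ samples of each state-action pair in $\tilde O(SADn+S^2AD^{3/2})$ steps. The bounds of Lee et al. (2026) depend on the cover time and the smallest stationary probability of a behavior policy. A recent preprint of Wang (2026) studies the same stopping problem and compares it with generative access. We have seen only its problem formulation, so we do not quote its bounds, and any overlap should be credited to it.

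Our main result (Theorem 11) is an algorithm that is given only $S,A,\epsilon,\delta$ and that, in every communicating MDP and for every $\epsilon\in(0,1]$, stops after
$$\tilde O\Big(SA\Big(\frac{H}{\epsilon^2}+D\Big)\Big)\log\frac2\delta \tag{1}$$
expected steps. Theorem 13 shows that (1) is tight in all its parameters, up to logarithmic factors. Thus **losing the simulator costs only an additive $SAD$, whatever the accuracy**. Since $H\le D$, the bound is at most $\tilde O(SAD/\epsilon^2)\log(2/\delta)$, which is optimal even with a generative model. We also obtain three related results.

- Every state-action pair of an unknown MDP can be tried within $\tilde O(SAD)$ steps (Theorem 6).
- If resets are allowed, then $\tilde O(SA)$ of them recover the generative rate, even when $D=\infty$ (Theorem 12).
- In an ergodic MDP, $n$ steps give error $\tilde O(\sqrt{SAT_{\rm mix}/n})$, with no knowledge of $T_{\rm mix}$ and no dependence on $D$ (Theorem 14). So an unknown mixing time costs nothing for learning, and costs $SAD$ for knowing when to stop.

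The proof has two main ideas. Section 2 deals with the dependence between a value function and the samples from which it was computed. This dependence usually costs a factor of $S$. We discard samples at random times, so that the total estimation error equals, in expectation, the error of each batch at the moment it is discarded. Later value functions do not use that batch, and the batches can be integrated out one at a time. Section 3 uses an exponential transform to turn accuracy $\epsilon$ into nearly constant accuracy. The learner then has to travel only $\tilde O(SA)$ times.

Several ingredients are borrowed. These are the leave-one-out argument (Agarwal et al., 2020), monotone variance bonuses (Zhang et al., 2021), keeping only the latest batch and taking a union bound over update schedules (Zhang et al., 2024), stacks of pre-drawn transitions (Propp and Wilson, 1998), exponential utility (Howard and Matheson, 1972), and doubling until a certificate is found (Lee et al., 2025; Zurek and Chen, 2025).

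### 1.1 PRELIMINARIES

An MDP has a set $\mathcal S$ of $S\ge2$ states and a set of $A$ actions. Write $M=SA$. Playing the pair $e=(s,a)$ produces an **outcome** $y=(R,s')$, consisting of a reward $R\in[0,1]$ and a next state, drawn from an unknown distribution $P_e$. For a function $f$ of the outcome, $P_ef$ and $\mathrm{Var}_ef$ are its mean and variance. The learner starts in an arbitrary state and chooses only actions.

Let $\rho^\pi(s)$ be the **average reward** of a policy $\pi$ started at $s$. The **diameter** $D$ is the maximum, over $s\ne z$, of the least expected time in which a policy reaches $z$ from $s$. The MDP is communicating if $D<\infty$. In a communicating or weakly communicating MDP, the optimal average reward is a constant $\rho^*$, and there is a function $h$ with
$$\rho^*+h(s)=\max_a\ \mathbb E_{(R,s')\sim P_{s,a}}\big[R+h(s')\big] \tag{2}$$
(Puterman, 1994). We normalize $\min h=0$ and put $H=\max\{1,\max h\}$. Then $H\le D$ (Bartlett and Tewari, 2009). All our algorithms return deterministic stationary policies. Such a policy is **$\epsilon$-optimal** if $\rho^\pi(s)\ge\rho^*-\epsilon$ for every $s$.

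The MDP is **ergodic** if every deterministic stationary policy induces an irreducible aperiodic chain. Its **mixing time** $T_{\rm mix}$ is the first time at which all these chains, from all initial states, are within $1/8$ of stationarity in total variation.

The notation $\tilde O$ hides powers of the logarithms of the parameters in the bound. It hides no dependence on $\delta$.

### 1.2 EXAMPLE

Consider two states $x$ and $y$, with rewards $0$ and $1$. Every action moves from $x$ to $y$ with a small probability $q$, so $D\approx1/q$. Action $a$ moves from $y$ to $x$ with an unknown probability $p_a$. Suppose that in fact all $p_a$ equal $1/2$. Then the MDP mixes in a constant number of steps, and every policy earns $O(q)$.

If $q\ll\epsilon$, a learner who is told the mixing time may stop at once. A learner who is not told must rule out that some $p_a$ equals $q$, since that action would earn $1/2$. It has to try every action at $y$, which takes about $AD$ steps. Emulating a generative model would instead draw $1/\epsilon^2$ samples of each action, at a cost of $AD/\epsilon^2$. This is wasteful, because a pair that no policy visits often needs only a rough estimate.

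## 2 LEARNING FROM RANDOMLY DISCARDED SAMPLES

Every routine below has a horizon $L\ge2$, which is a power of two. For a sufficiently large absolute constant $C$, set
$$\gamma=1-\tfrac1L,\qquad \iota=\lceil C\ln(ML)\rceil,\qquad T=\lfloor e^{\iota/10}\rfloor,\qquad \sigma=\iota^{-2},\qquad \eta=\iota^{-5}. \tag{3}$$
We use freely that $\iota$ exceeds any fixed constant and that $\iota^{20}ML\le T$.

### 2.1 TASKS AND TRIALS

A **task** specifies a nonempty set of allowed actions at each state, and two functions $c,m$ of the outcome $y=(R,s')$. We need two kinds.

- The **travel task** to a state $z$ allows all actions, and has $c=\mathbf 1\{s'=z\}$ and $m=\gamma\mathbf 1\{s'\neq z\}$.
- A **gain task** has parameters $\theta\in[2/L,1/\iota]$ and $\rho\in[0,3]$. It has $c=1-\gamma$ and $m=\gamma e^{\theta(R-\rho)}\in[1/2,1.1]$.

Along a trajectory with outcomes $y_0,y_1,\dots$, let $\Pi_t=\prod_{i<t}m(y_i)$. A **trial** ends at the first time $\tau$ at which $\Pi_\tau<\sigma$ or $\Pi_\tau>2\gamma^\tau$. We call the second event an **overflow**. It cannot occur in a travel task. The **score** of the trial is $Y=\sum_{t<\tau}\Pi_tc(y_t)$. For both kinds of task,
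$$1\le\tau\le\iota L,\qquad 0\le Y\le2,\qquad \Pi_\tau\le2.2. \tag{4}$$
Let $J^\pi(z)$ be the expected score of a trial that follows $\pi$ from $z$.

For $u:\mathcal S\to[0,2]$, put $f_u(y)=c(y)+m(y)u(s')\in[0,4]$. We call $u$ a **subsolution** if $u(s)\le\max_aP_{s,a}f_u$ for all $s$. Maxima over actions always range over the allowed ones. The pointwise supremum of all subsolutions is again a subsolution.

### 2.2 THE LEARNER

A **learner** is created with a fixed list of at most $T$ tasks, and it makes at most $T$ steps. For each pair $e$ it stores a **block** of $N_e$ outcomes and a **buffer**. Both are initially empty. Let $\hat P_e$ and $\widehat{\mathrm{Var}}_e$ be the mean and variance under the empirical distribution of the block. For a given task, define
$$Q_e(u)=\hat P_ef_u+\eta\,\widehat{\mathrm{Var}}_ef_u+\frac{4\iota}{\eta N_e},\qquad p_e=\frac1{\iota N_e}. \tag{5}$$
If the block is empty, set $Q_e=\infty$ and $p_e=1$. Let $(\mathcal Tu)(s)$ be $\min\{2,\max_aQ_{s,a}(u)\}$, rounded up to a multiple of $1/T$.

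The derivative of $Q_e$ in each sampled value of $f_u$ is at least $(1-8\eta)/N_e>0$, so $\mathcal T$ is monotone. Its iterates from the constant $2$ decrease on a finite grid, and hence reach a fixed point $\hat u$. By monotonicity, for every $u:\mathcal S\to[0,2]$,
$$u\le\mathcal Tu\quad\Longrightarrow\quad u\le\hat u. \tag{6}$$
Let $\hat\pi(s)$ maximize $Q_{s,a}(\hat u)$.

> **Algorithm 1: A learning trial**
> 1. Compute $\hat u$ and $\hat\pi$ for the requested task, and begin a trial that follows $\hat\pi$.
> 2. After playing a pair $e$, append the outcome to its buffer.
> 3. Then, with probability $p_e$, **refresh** $e$: discard its block, make its buffer the new block, start an empty buffer, and end the trial at once.

The task and the initial state of each trial may depend on the past in any way. Other steps may be taken between trials, and the learner does not record them.

For the analysis, draw in advance an independent infinite stack of i.i.d. outcomes for each pair. The learner's $i$-th play of $e$ reads the $i$-th entry of the stack of $e$. Every block is then an interval of a stack. The **excess** of a block of $e$ at $u$ is
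$$\xi_e(u)=\eta N_e\big(\hat P_ef_u+\eta\widehat{\mathrm{Var}}_ef_u-P_ef_u-3\eta\mathrm{Var}_ef_u\big)_+,$$
and it is zero for an empty block. The next lemma is proved in Appendix A.

**Lemma 1.** *For a fixed task, a fixed $u$, and a fixed interval of the stack of $e$, we have $\Pr[Q_e(u)<P_ef_u]\le e^{-\iota}$ and $\mathbb E\,e^{\xi_e(u)}\le2$.*

**Lemma 2.** *With probability at least $1-1/T$, at all times and for every task in the list, $\hat u$ dominates every subsolution.*

*Proof.* Apply Lemma 1 to the largest subsolution $u$ of each task, for each pair and each interval among the first $T$ entries of its stack. The total failure probability is at most $T^4e^{-\iota}\le1/T$. Outside this event $u\le\mathcal Tu$ at all times, and (6) applies. ∎

The function $\hat u$ depends on the blocks, so Lemma 1 does not apply to it directly. We first handle a single block.

**Lemma 3.** *Fix a task and the contents of all blocks except that of $e$. Let the block of $e$ be a fixed interval of its stack. Then $\mathbb E\,e^{\xi_e(\hat u)}\le T^3$.*

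*Proof.* Assume that the block is nonempty. Let $\mathcal T_q$ be $\mathcal T$ with $Q_e$ replaced by a constant $q\ge0$, and let $u_q$ be its largest fixed point. The functions $u_q$ do not depend on the block of $e$. They are nondecreasing in $q$ and take values on the grid, so there are at most $2ST+1$ of them.

Take $q=Q_e(\hat u)$. Then $\hat u=\mathcal T_q\hat u$, so $\hat u\le u_q$. It follows that $Q_e(u_q)\ge q$, hence $u_q\le\mathcal Tu_q$, and (6) gives $u_q\le\hat u$. Thus $\hat u$ is one of the functions $u_q$. Summing Lemma 1 over them gives the bound $2(2ST+1)\le T^3$. ∎

Define the **charge** of a step that plays $e=(s,\hat\pi(s))$ as
$$g=\iota^6p_e\big(4\iota+\xi_e(\hat u)\big).$$
If the block is nonempty, then $g=(4\iota+\xi_e(\hat u))/(\eta N_e)\ge1/T$. If it is empty, then $g\ge2$. In both cases,
$$\hat u(s)\le P_ef_{\hat u}+3\eta\mathrm{Var}_ef_{\hat u}+2g,\qquad p_e\le g. \tag{7}$$
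The following theorem is the main tool of the paper. Its bound is linear in the number of pairs.

**Theorem 4.** *The expected sum of the charges of all steps of a learner is at most $\iota^9M$.*

*Proof.* Let $F$ be the number of refreshes. Let $\xi_i$ be the excess $\xi_e(\hat u)$ in the step that triggers the $i$-th refresh, evaluated on the block that is discarded. In each step, both $p_e$ and $\xi_e(\hat u)$ are determined before the refresh coin is tossed. Therefore
$$\mathbb E\sum g=\iota^6\Big(4\iota\,\mathbb EF+\mathbb E\sum_{i\le F}\xi_i\Big).$$

We first bound $\mathbb EF$. The first refresh of a pair creates a block of size one. A block of size $N$ is followed by a block whose size is geometric with mean $\iota N$. This size is below $2N$ with probability at most $2/\iota$. Let $\ell=\lfloor\log_2T\rfloor+1\le\iota/4$, and split the later refreshes of the pair into groups of $\ell$. With conditional probability at least $1/2$, the coins of a group double the size every time. Such a group cannot be completed within $T$ steps. Each pair thus has at most $1+2\ell\le\iota$ refreshes in expectation, and $\mathbb EF\le\iota M$.

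Next we bound the excesses. A *schedule* of length $k$ lists, for each of $k$ refreshes, the pair, the size of the new block, and the current task. There are at most $T^{3k}$ schedules of length $k$. Fix one, whether or not the run follows it. It determines which stack intervals are the blocks before each refresh. So it defines $\xi_1,\dots,\xi_k$ as functions of the stacks alone.

Let $B_i$ be the interval discarded at the $i$-th refresh. These intervals are disjoint, and **$\xi_j$ does not depend on the entries of $B_i$ when $j>i$**. In the product $e^{\xi_1}\cdots e^{\xi_k}$, only the first factor depends on $B_1$. By Lemma 3, integrating over $B_1$ replaces that factor by at most $T^3$. Of the remaining factors, only $e^{\xi_2}$ depends on $B_2$, and so on. Hence $\mathbb E\,e^{\xi_1+\dots+\xi_k}\le T^{3k}$ for every fixed schedule.

The actual run follows one of the schedules. Summing over all of them,
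$$\mathbb E\exp\Big(\sum_{i\le F}\xi_i-\iota F\Big)\le\sum_{k\ge0}\big(T^6e^{-\iota}\big)^k\le2.$$
Jensen's inequality gives $\mathbb E\sum_{i\le F}\xi_i\le\iota\,\mathbb EF+1$. The expected total charge is therefore at most $\iota^6(5\iota^2M+1)\le\iota^9M$. ∎

The next lemma says that a trial either achieves the predicted score or incurs a charge.

**Lemma 5.** *Consider a learning trial from $z$ with score $Y$ and total charge $G$. Conditionally on the past,*
$$\hat u(z)\le\mathbb EY+51\sigma+5\Pr[\text{overflow}]+13\,\mathbb EG,\qquad \mathbb EY\le J^{\hat\pi}(z).$$

*Proof.* Ending a trial early can only lower its score, which proves the second inequality. For the first, let $\tau$ be the time at which the learning trial ends, and put
$$X_t=\sum_{i<t}\Pi_ic(y_i)+\Pi_t\hat u(s_t).$$
By (4), $0\le X_t\le7$ for $t\le\tau$. Also $X_{t+1}-X_t=\Pi_t(f_{\hat u}(y_t)-\hat u(s_t))$.

Let $\psi(x)=x+\sigma x^2$, and let $V_t$ be the conditional variance of $f_{\hat u}(y_t)$. For $t<\tau$ we have $\sigma\le\Pi_t\le2$ and $1\le\psi'(X_t)\le2$. By (7) and $\sigma^2\ge6\eta$,
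$$\mathbb E_t\,\psi(X_{t+1})-\psi(X_t)\ \ge\ -2\Pi_t(3\eta V_t+2g_t)+\sigma\Pi_t^2V_t\ \ge\ -8g_t.$$
Summing up to $\tau$ gives $\hat u(z)\le\psi(X_0)\le\mathbb EX_\tau+49\sigma+8\,\mathbb EG$. Finally,
$$X_\tau\le Y+2\sigma+5\cdot\mathbf 1\{\text{overflow}\}+5\cdot\mathbf 1\{\text{refresh}\},$$
and $\Pr[\text{refresh}]\le\mathbb EG$ by (7). ∎

### 2.3 TRAVELING BETWEEN STATES

A **navigator** is a learner whose list consists of the $S$ travel tasks. When asked to go to $z$, it runs learning trials of the corresponding task until the current state is $z$. It gives up if it would exceed $\iota^{17}M$ trials in total.

**Theorem 6.** *A navigator makes at most $\iota^{18}ML$ steps. If $L\ge2D$ and it receives at most $\iota^{15}M$ adaptively chosen requests, then it gives up with probability at most $1/\iota$.*

*Proof.* The first claim follows from (4). Let $t_z\ge1$ be the first positive time at $z$. The function $u(s)=\sup_\pi\mathbb E^\pi_s\gamma^{t_z-1}$ is a subsolution of the travel task. By Jensen's inequality, $u(s)\ge\gamma^D\ge1/2$ for $s\ne z$.

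Let $n$ be the number of trials that start at a state where $\hat u\ge1/2$. By Lemma 2, these are all the trials, except with probability $1/T$. The score of a trial is at most the indicator that it reaches its target. By Lemma 5, each of the $n$ trials therefore completes a request with conditional probability at least $1/4-13\,\mathbb EG$. Theorem 4 gives
$$\tfrac14\,\mathbb En\le\iota^{15}M+13\iota^9M.$$
By Markov's inequality, the navigator gives up with probability at most $8\iota^{-2}+1/T\le1/\iota$. ∎

In particular, by doubling $L$ and starting a new navigator whenever one gives up, we can try every pair within $\tilde O(SAD)$ expected steps.

## 3 IDENTIFYING A NEAR-OPTIMAL POLICY

We describe the routines of this section as if they could reset the MDP to any state. Section 3.4 replaces the resets by a navigator. Fix $L$ and $\theta\in[2/L,1/\iota]$, and put
$$\Delta=\frac2{\theta L},\qquad K=\iota^{13}M.$$
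To **estimate** $J^\pi(z)$ means to average the scores of $\iota^5$ ordinary trials of $\pi$ from $z$. By Hoeffding's inequality, the estimate is within $\sigma$ of $J^\pi(z)$ except with probability $2e^{-\iota/2}\le2T^{-5}$.

### 3.1 EXPONENTIAL MOMENTS

For a gain task and any policy, possibly history-dependent, let $U^\pi(z)=\mathbb E^\pi_z\sum_{t\ge0}(1-\gamma)\Pi_t$. This is the expected score when the trial is never ended. Our routines will make progress when
$$\theta^2LH\le\iota^{-3}. \tag{8}$$
Since $\theta L\ge2$, this implies $\theta H\le\iota^{-3}$. The algorithm cannot check (8), and the correctness of its output will not rely on it.

**Lemma 7.** *For every $\lambda\in(0,1]$ and every policy,*
$$Z_t=\exp\Big(\lambda\sum_{i<t}(R_i-\rho^*)-3\lambda^2Ht\Big)\big(1+\lambda h(s_t)\big)$$
*is a supermartingale. If (8) holds and $\rho\ge\rho^*$, then for every policy and initial state:*

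1. *$U^\pi\le1.1$, and $\mathbb E[\Pi_\nu\mathbf 1\{\nu<\infty\}]\le1.1$ for every stopping time $\nu$;*
2. *a trial overflows with probability at most $\sigma$;*
3. *$J^\pi\le U^\pi\le J^\pi+4\sigma$.*

*Proof.* Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$e^{\lambda(R-\rho^*)}\big(1+\lambda h(s')\big)\le1+\lambda\big(R-\rho^*+h(s')\big)+3\lambda^2H.$$
By (2), the conditional mean of the right side is at most $(1+\lambda h(s))e^{3\lambda^2H}$. So $Z_t$ is a supermartingale.

Take $\lambda=\theta$. Then $Z_0\le1.01$ and $\Pi_t\le(\gamma e^{3\theta^2H})^tZ_t\le(1-0.99/L)^tZ_t$. This proves part 1.

Take $\lambda=\iota\theta$. Then $Z_0\le2$, and an overflow at a time $t\le\iota L$ forces $Z_t\ge2^\iota e^{-3}$. The maximal inequality for nonnegative supermartingales proves part 2.

Finally, parts 1 and 2 give $0\le U^\pi-J^\pi\le1.1\,\mathbb E\Pi_\tau\le1.1(\sigma+2.2\sigma)\le4\sigma$. ∎

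When (8) holds and $\rho\ge\rho^*$, Lemma 5 therefore becomes
$$\hat u(z)\le J^{\hat\pi}(z)+56\sigma+13\,\mathbb EG. \tag{9}$$

### 3.2 LOCATING THE OPTIMAL AVERAGE REWARD

> **Algorithm 2: Test$(\rho)$**
> 1. Create a new learner for the gain task with parameter $\rho$ and all actions allowed.
> 2. Repeat $K$ times: if $\hat u<3/2$ at every state, accept. Otherwise reset to a state where $\hat u\ge3/2$ and run a learning trial.
> 3. Reject.

**Lemma 8.** *If $\rho^*\ge\rho+\Delta$, then Test accepts with probability at most $1/T$. If $\rho^*\le\rho$ and (8) holds, then it rejects with probability at most $\sigma$.*

*Proof.* In the first case, let $u(s)=2e^{\theta(h(s)-\max h)}$. For an action $a$ that attains the maximum in (2), Jensen's inequality gives
$$P_{s,a}f_u\ge\gamma e^{\theta(\rho^*-\rho)}u(s)\ge\gamma e^{2/L}u(s)\ge u(s).$$
So $u$ is a subsolution with maximum $2$, and Lemma 2 applies.

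In the second case, $J^{\hat\pi}\le1.1$ by Lemma 7. By (9), every trial that is run has conditional expected charge at least $1/39$. By Theorem 4, the expected number of trials is at most $39\iota^9M$. Rejection requires $K$ trials, so its probability is at most $39\iota^{-4}\le\sigma$. ∎

The routine **Search** runs bisection with Test on the grid $\{-\Delta,0,\Delta,\dots,\lceil1/\Delta\rceil\Delta\}$. It treats the lowest point as rejected and the highest as accepted. After at most $\iota$ tests it finds an accepted point $\rho$ whose predecessor is rejected, and it returns $\bar\rho=\rho+\Delta\in[0,3]$. If (8) holds, then Lemma 8 shows that with probability at least $1-1/\iota$,
$$\rho^*\le\bar\rho\le\rho^*+2\Delta. \tag{10}$$

From now on, gain tasks have parameter $\bar\rho$. Suppose that (8) and (10) hold, and let $\pi^*$ attain the maximum in (2). Its expected reward in $t$ steps is at least $t\rho^*-H$. By Jensen's inequality, $\mathbb E\Pi_t\ge e^{-\theta H}(\gamma e^{-4/L})^t\ge0.99(1-5/L)^t$. Hence
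$$U^{\pi^*}(z)\ge0.198\quad\text{for all }z. \tag{11}$$

### 3.3 FINDING ONE POLICY FOR ALL STATES

The policy of a typical learning trial is good from most initial states, but we need a policy that is good from all of them. We therefore fix its actions at the states where it is good, and learn again.

> **Algorithm 3: Freeze$(\bar\rho)$**
>
> Initially all states are free and all actions are allowed. Repeat the following for $\iota$ rounds, or until no state is free.
> 1. Create a new learner for the gain task with the currently allowed actions.
> 2. Run $K$ learning trials, each from an independent, uniformly random free state.
> 3. Choose one of these trials uniformly, and let $\hat u,\hat\pi$ be the function and policy used in it.
> 4. Estimate $J^{\hat\pi}(z)$ for every free $z$. If the estimate is at least $\hat u(z)-60\sigma$, freeze $z$: it is no longer free, and only $\hat\pi(z)$ is allowed there.
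>
> Return any deterministic stationary policy that uses allowed actions.

**Lemma 9.** *If (8) and (10) hold, then with probability at least $1-1/\iota$, Freeze returns a policy $\pi$ with $J^\pi(z)\ge0.19$ for all $z$.*

*Proof.* We first show that all states get frozen. Consider one round. Let $\Gamma(z)$ be the conditional expected charge of the chosen trial, given the history before its initial state was drawn, and given that this state is $z$. By Theorem 4, the average of $\Gamma(z)$ over the free states has expectation at most $\iota^9M/K=\sigma^2$. So the expected fraction of free states with $13\Gamma(z)>\sigma$ is at most $13\sigma$.

Every other free state has $J^{\hat\pi}(z)\ge\hat u(z)-57\sigma$ by (9), and it is frozen if its estimate is accurate. Thus each round at least halves the expected number of free states. A free state remains at the end with probability at most $S2^{-\iota}$.

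Next we show that freezing loses little. Assume that all estimates are accurate and that the conclusion of Lemma 2 holds in every round. Let $v(z)$ be the supremum of $U^\pi(z)$ over all history-dependent policies that use the actions allowed at the start of a round. Define $v'$ in the same way at the end of that round. We have $v\le1.1$ by Lemma 7, and conditioning on the first step shows that $v$ is a subsolution. Hence every newly frozen state $z$ satisfies
$$U^{\hat\pi}(z)\ge J^{\hat\pi}(z)\ge\hat u(z)-61\sigma\ge v(z)-61\sigma.$$

Take any policy that was allowed at the start of the round. Follow it until the first time $\nu\ge0$ at which the state is newly frozen, and follow $\hat\pi$ from then on. The resulting policy is still allowed after the round. Its value is lower by at most $61\sigma\,\mathbb E[\Pi_\nu\mathbf 1\{\nu<\infty\}]\le68\sigma$. Therefore $v'\ge v-68\sigma$ at every state.

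When all states are frozen, only one policy $\pi$ is allowed. By (11) and Lemma 7,
$$J^\pi\ge0.198-68\iota\sigma-4\sigma\ge0.19.$$
The events we excluded have total probability at most $S2^{-\iota}+\iota/T+2\iota ST^{-5}\le1/\iota$. ∎

### 3.4 DECIDING WHEN TO STOP

The routine **Check**$(\pi,\bar\rho)$ runs Test$(\bar\rho)$ and estimates $J^\pi(z)$ for every $z$. It passes if Test accepts and all the estimates are at least $0.15$. The next lemma does not assume (8).

**Lemma 10.** *If $\pi$ is not $\frac{\iota}{\theta L}$-optimal, then Check passes with probability at most $1/T$.*

*Proof.* If $\rho^*\ge\bar\rho+\Delta$, apply Lemma 8. If $J^\pi(z)<0.1$ for some $z$, then Check passes only if the estimate at $z$ is inaccurate. It remains to show that $\pi$ is $\frac{\iota}{\theta L}$-optimal when $\rho^*<\bar\rho+\Delta$ and $J^\pi\ge0.1$ everywhere.

Run $\pi$ forever from any state, and cut the trajectory into consecutive trials. Since $Y\le2\tau/L$, each trial has conditional expected length at least $L/20$. The lengths are bounded. By the strong law for martingales, the number of trials per step is therefore at most $20/L$ in the limit, almost surely.

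Every trial ends with $\Pi_\tau\ge\sigma/2$, so its rewards satisfy
$$\sum_{t<\tau}R_t\ge\bar\rho\,\tau-\frac{\ln(2/\sigma)}\theta.$$
Summing over the trials and applying Fatou's lemma, we obtain for every $s$ that
$$\rho^\pi(s)\ge\bar\rho-\frac{20\ln(2/\sigma)}{\theta L}\ge\rho^*-\frac{2+20\ln(2\iota^2)}{\theta L}\ge\rho^*-\frac{\iota}{\theta L}.\qquad∎$$

> **Algorithm 4: Policy identification on a single trajectory**
>
> Given $\epsilon$ and $\delta$, do the following for $j=1,2,\dots$
> 1. Set $L=2^j$, the parameters (3), and $\theta=\iota/(\epsilon L)$. If $\theta>1/\iota$, go to the next $j$.
> 2. Compute $\bar\rho$ by Search and $\pi$ by Freeze$(\bar\rho)$, with a new navigator in place of the resets. If it gives up, go to the next $j$.
> 3. Run Check$(\pi,\bar\rho)$ a total of $n_j=\lceil4\ln(2j^2/\delta)\rceil$ times, each time with a new navigator. A check fails if its navigator gives up.
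> 4. If more than half of the checks pass, return $\pi$.

**Theorem 11.** *Let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. In every communicating MDP and from every initial state, Algorithm 4 returns an $\epsilon$-optimal policy with probability at least $1-\delta$. Its expected number of steps is*
$$\tilde O\Big(SA\Big(\frac H{\epsilon^2}+D\Big)\Big)\log\frac2\delta.$$

*Proof.* The routines ignore the outcomes seen by their navigators. Imagine that, once a navigator gives up, its routine is completed with true resets. By the Markov property, the routine then has exactly the distribution analyzed above. So using a navigator does not increase the probability of passing a check. It reduces the probability of any success by at most the probability of giving up.

*Correctness.* We have $\iota/(\theta L)=\epsilon$. Suppose that the policy of iteration $j$ is not $\epsilon$-optimal. By Lemma 10, each check passes with conditional probability at most $0.1$. By the Azuma–Hoeffding inequality, the policy is returned with probability at most $e^{-0.32n_j}\le\delta/(2j^2)$. These probabilities sum to less than $\delta$.

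*Number of steps.* There is an index $j_0$, with $2^{j_0}=\tilde O(H/\epsilon^2+D)$, such that
$$L\ge\max\{\iota^5H/\epsilon^2,\ 2D\}\quad\text{for all }j\ge j_0.$$
For these $j$, condition (8) holds and $\theta\le1/\iota$. Search and Freeze together run at most $\iota^{15}M$ trials, and so does each check. Thus Theorem 6 applies to every navigator.

By (10), Lemma 9 and Theorem 6, with probability at least $1-3/\iota$ step 2 produces $\bar\rho\ge\rho^*$ and a policy with $J^\pi\ge0.19$. In that case each check fails with probability at most $2/\iota$. By Markov's inequality, at least half of them fail with probability at most $4/\iota$. So each iteration $j\ge j_0$ stops with conditional probability at least $0.9$.

Iteration $j$ takes at most $2(n_j+1)\iota^{18}M2^j$ steps, where $\iota=O(j+\log M)$. It is reached with probability at most $10^{-(j-j_0)_+}$. Summing over $j$ gives $\tilde O(M2^{j_0})\log(2/\delta)$. ∎

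If resets are available, the navigators and the requirement $L\ge2D$ are unnecessary. Iteration $j$ then uses at most $(n_j+1)\iota^{15}M$ resets, and the same proof gives the following.

**Theorem 12.** *In every weakly communicating MDP, Algorithm 4 with true resets returns an $\epsilon$-optimal policy with probability at least $1-\delta$. In expectation it takes $\tilde O(SAH/\epsilon^2)\log(2/\delta)$ steps and uses $SA\,\mathrm{polylog}(SAH/\epsilon)\log(2/\delta)$ resets.*

Both terms of Theorem 11 are necessary, even in ergodic MDPs and even when a bound on the diameter is known. The proof is in Appendix B.

**Theorem 13.** *Let $S=3\cdot2^d-1$ with $d\ge1$. Let $A\ge2$, $\max\{16,2d\}\le H_0\le D_0$, $\epsilon\le1/16$ and $\delta\le1/8$. Consider an algorithm that, in every ergodic MDP of diameter at most $6D_0$, returns a deterministic $\epsilon$-optimal policy with probability at least $1-\delta$. There is an ergodic MDP with $H\le H_0$, $T_{\rm mix}\le3H_0$ and $D\le6D_0$ in which its expected number of steps is*
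$$\Omega\Big(SA\Big(\frac{H_0}{\epsilon^2}+\frac{D_0}{\ln D_0}\Big)\ln\frac1\delta\Big).$$

## 4 LEARNING WITH A FIXED BUDGET

In an ergodic MDP, the learner needs to travel only in order to certify its answer.

**Theorem 14.** *There is an algorithm that is given only $S,A,\delta$ and $n$, and follows a single trajectory for at most $n$ steps. In every ergodic MDP, with probability at least $1-\delta$, it returns a policy $\pi$ with*
$$\rho^*-\rho^\pi\le\tilde O\Big(\sqrt{SAT_{\rm mix}/n}\Big)\log\frac2\delta.$$

*Proof.* Let $k=\lceil\log_2(2/\delta)\rceil$, and let $L\ge2$ be the largest power of two with $k\iota^{17}ML\le n$. If there is none, the bound is trivial. Modify Test so that it examines only the current state: it accepts if $\hat u<3/2$ there, and otherwise it runs a learning trial from there.

For each power of two $\theta\in[2/L,1/\iota]$, do the following $k$ times. Run Search. Then run $K$ consecutive learning trials of a new learner for the gain task with parameter $\bar\rho$ and all actions allowed. Keep the policy of a uniformly chosen trial as a candidate. At the end, run each of the at most $k\iota$ candidates for $L$ steps, and return the one that collects the most reward. All this takes at most $n$ steps.

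Under a deterministic stationary policy, the state distributions from two initial states are within $4^{-i}$ in total variation after $iT_{\rm mix}$ steps. So the bias of every such policy has span at most $2T_{\rm mix}$. The arguments of Section 3 hold with any upper bound in place of $H$, and we take $H=2T_{\rm mix}$. The supermartingale of Lemma 7 then also exists for each single policy $\pi$, with $\rho^\pi$ and the bias of $\pi$ in place of $\rho^*$ and $h$.

We may assume that $L\ge16\iota^3H$, since otherwise the bound is trivial. Then one of the values of $\theta$ satisfies $\iota^{-3}/4<\theta^2LH\le\iota^{-3}$. For this value, (8) holds and $\Delta\le4\sqrt{\iota^3H/L}$. The subsolution in the proof of Lemma 8 is at least $2e^{-\theta H}>3/2$ at every state. Hence Lemma 8 holds for the modified Test, and (10) holds with probability at least $1-1/\iota$.

Given (10), Lemma 2 and (11) show that $\hat u\ge0.198$ throughout, except with probability $1/T$. By Theorem 4, the expected charge of the chosen trial is at most $\sigma^2$. By (9) and Markov's inequality, each repetition therefore yields, with probability at least $1/2$, both (10) and a candidate $\pi$ with $U^\pi(z)\ge0.1$ for some $z$.

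For this candidate put $x=\theta(\bar\rho-\rho^\pi)\in[0,1]$. Its supermartingale with $\lambda=\theta$ gives $\mathbb E\Pi_t\le1.01e^{-xt}$, so $U^\pi(z)\le2.02/(xL)$. Hence $xL\le20.2$ and $\rho^*-\rho^\pi\le11\Delta$. Some candidate satisfies this with probability at least $1-2^{-k}\ge1-\delta/2$.

Finally, let $b=\ln(8k\iota/\delta)$. We may assume that $Hb\le L$. Apply the supermartingale with $\lambda=\sqrt{b/(HL)}$ to the rewards $R$ and $1-R$. The empirical average reward of a candidate is within $4\sqrt{Hb/L}$ of its true average reward, except with probability $4e^{-b}$. By a union bound, with probability at least $1-\delta$ the returned policy loses at most $11\Delta+8\sqrt{Hb/L}$. Since $1/L=k\,\tilde O(M/n)$, the theorem follows. ∎

A learner who knows $T_{\rm mix}$ can therefore stop after $\tilde O(SAT_{\rm mix}/\epsilon^2)$ steps at constant confidence. By Theorems 11 and 13, the worst-case cost for a learner who does not know it is $\tilde\Theta(SAT_{\rm mix}/\epsilon^2+SAD)$.

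## 5 DISCUSSION

A single trajectory supports the same statistical rate as a generative model, without prior knowledge of the MDP. The only extra cost is that of traveling to each state-action pair a polylogarithmic number of times. The computation per step is polynomial in $S$, $A$ and the current horizon. The logarithmic factors are large, and we have not tried to reduce them.

Two questions remain open. Our exploration depends on the reward, and we do not know whether (1) holds when the reward is revealed only afterwards. We also do not know whether apprenticeship learning with many features can be done at the same cost on a single trajectory.

## References

- A. Agarwal, S. Kakade and L. Yang (2020). Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.
- P. Bartlett and A. Tewari (2009). REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*.
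- R. Howard and J. Matheson (1972). Risk-sensitive Markov decision processes. *Management Science*.
- T. Jaksch, R. Ortner and P. Auer (2010). Near-optimal regret bounds for reinforcement learning. *JMLR*.
- Y. Jin and A. Sidford (2021). Towards tight bounds on the sample complexity of average-reward MDPs. arXiv:2106.07046.
- E. Kaufmann, O. Cappé and A. Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.
- J. Lee, M. Bravo and R. Cominetti (2025). Near-optimal sample complexity for MDPs via anchoring. arXiv:2502.04477.
- J. Lee, E. Ryu and V. Aggarwal (2026). Learning policy from a single trajectory in average-reward Markov decision process. arXiv:2606.16729.
- J. Propp and D. Wilson (1998). How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph. *Journal of Algorithms*.
- M. Puterman (1994). *Markov Decision Processes*. Wiley.
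- J. Tarbouriech, M. Pirotta, M. Valko and A. Lazaric (2021). A provably efficient sample collection strategy for reinforcement learning. *NeurIPS*.
- A. Tuynman, R. Degenne and E. Kaufmann (2024). Finding good policies in average-reward Markov decision processes without prior knowledge. arXiv:2405.17108.
- J. Wang, M. Wang and L. Yang (2022). Near sample-optimal reduction-based policy learning for average reward MDP. Preprint.
- S. Wang, J. Blanchet and P. Glynn (2024). Optimal sample complexity for average reward Markov decision processes. arXiv:2310.08833.
- T. Wang (2026). Average-reward policy identification from a single continuing trajectory. arXiv:2610.20486.
- T. Zahavy, A. Cohen, H. Kaplan and Y. Mansour (2019). Unknown mixing times in apprenticeship and reinforcement learning. arXiv:1905.09704.
- G. Zamir, M. Zurek and Y. Chen (2026). Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.
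- Z. Zhang, X. Ji and S. Du (2021). Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*.
- Z. Zhang, Y. Chen, J. Lee and S. Du (2024). Settling the sample complexity of online reinforcement learning. *COLT*.
- M. Zurek and Y. Chen (2024). Span-based optimal sample complexity for weakly communicating and general average reward MDPs. *NeurIPS*.
- M. Zurek and Y. Chen (2025). Span-agnostic optimal sample complexity and oracle inequalities for average-reward RL. arXiv:2502.11238.
- M. Zurek and Y. Chen (2026). Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.

## APPENDIX A: PROOF OF LEMMA 1

Let the block have $N\ge1$ entries, and put $x_i=\eta(f_u(y_i)-P_ef_u)$. These variables are independent and centered, and $|x_i|\le1/4$. Let $a$ and $v$ be their empirical mean and variance. Then
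$$\eta\big(Q_e(u)-P_ef_u\big)=a+v+\frac{4\iota}N,\qquad \xi_e(u)=N\big(a+v-3\,\mathbb Ex_1^2\big)_+.$$

For $|x|\le1/4$ we have $e^{-x/2-x^2/4}\le1-x/2$. By Markov's inequality, $2a+a^2+v\ge-4\iota/N$ except with probability $e^{-\iota}$. If $a<0$, then $a\ge2a+a^2$, so $a+v\ge-4\iota/N$. If $a\ge0$, this inequality is immediate. This proves the first claim.

For $|x|\le1/4$ we also have $e^{x+x^2}\le1+x+3x^2$. Since $N(a+v)\le\sum_i(x_i+x_i^2)$, it follows that
$$\mathbb E\exp\big(N(a+v-3\,\mathbb Ex_1^2)\big)\le1.$$
Taking the positive part in the exponent adds at most $1$. ∎

## APPENDIX B: PROOF OF THEOREM 13

We combine the example of Section 1.2 with a routing tree, a device used by Jaksch et al. (2010).

**Construction.** Take a complete binary tree of depth $d$, and attach a further state $y_i$ to each leaf $x_i$. The reward is $1$ at the states $y_i$ and $0$ elsewhere. The learner starts at the root. Let $\beta=1/H_0$, let $0<q\le\beta$, and let $\zeta>0$ be small.

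- From an internal node, the process moves to the root with probability $\beta$. Otherwise it moves to a child. This is the child selected by the parity of the action with probability $1-\zeta$, and the other child with probability $\zeta$.
- From $x_i$, it moves to the root with probability $\beta$ and to $y_i$ with probability $q$. Otherwise it stays.
- From $y_i$, under action $a$, it moves to the root with probability $p_{i,a}$. Otherwise it stays.

In a *base* MDP, all $p_{i,a}$ equal a common value $p$. For each pair $e=(y_i,a)$, the *alternative* for $e$ changes $p_{i,a}$ to $p'$. We use two settings:
$$\text{(I)}\quad q=p=\beta,\ \ p'=(1-8\epsilon)\beta;\qquad\qquad\text{(II)}\quad q=p'=1/D_0,\ \ p=1/2.$$
All these MDPs are ergodic. In a base MDP, every step goes to the root with probability at least $\beta$. Hence $T_{\rm mix}\le3H_0$ and $H\le H_0$.

**Average rewards.** The choices of a deterministic policy $\pi$ lead from the root to one leaf $x_i$. We say that $\pi$ *selects* the pair $(y_i,\pi(y_i))$.

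Suppose first that $\zeta=0$. Each descent of the tree succeeds with probability at least $1/2$, so the expected time $W_0$ from the root to $x_i$ is at most $2d\le1/\beta$. The expected time from the root to $y_i$ is
$$W=1/q+(1+\beta/q)W_0\in[1/q,\,3/q].$$
A policy that selects $(y_i,a)$ earns $1/(1+p_{i,a}W)$.

In the alternative for $e$, compare the policies that select $e$ with the others. In setting (I), their advantage is at least $8\epsilon\,\beta W/(1+\beta W)^2\ge3\epsilon/2$. In setting (II), it is at least $1/4-1/8\ge2\epsilon$. Moreover, with suitable actions the root is reached from any state within $2H_0$ expected steps, and any state is reached from the root within $3/q$.

These quantities are continuous at $\zeta=0$, because the root is reachable from every state. Fix $\zeta$ small enough. Then all the MDPs have diameter at most $6D_0$, and every $\epsilon$-optimal policy in the alternative for $e$ selects $e$.

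**Change of measure.** Fix a setting, and let $\tau$ be the number of steps that the algorithm takes in the base MDP. Assume $\mathbb E\tau<\infty$, and let $n_e$ be the number of plays of $e$. Consider the event that the algorithm returns a policy that does not select $e$. In the alternative for $e$, it has probability at most $\delta$. In the base MDP, it has probability at least $1/2$ for all but at most one of the $2^dA$ pairs $e$.

Write $\mathrm{kl}$ for the relative entropy between Bernoulli distributions. By the chain rule, the relative entropy between the laws of the stopped run in the two MDPs is $\mathbb En_e\cdot\mathrm{kl}(p,p')$. The data-processing inequality (as in Kaufmann et al., 2016, Lemma 1) then gives, for all those pairs,
$$\mathbb En_e\cdot\mathrm{kl}(p,p')\ge\mathrm{kl}(1/2,\delta)\ge\tfrac12\ln\tfrac1{4\delta}\ge\tfrac16\ln\tfrac1\delta.$$

In setting (I), $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))\le256\beta\epsilon^2$. Summing over $e$ gives
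$$\mathbb E\tau=\Omega\big(SAH_0\epsilon^{-2}\ln(1/\delta)\big).$$

In setting (II), $\mathrm{kl}(p,p')\le\ln D_0$. The expected number of exits from the states $y_i$ is $\frac12\sum_e\mathbb En_e$. It is at most the expected number of entries, which is at most $q\,\mathbb E\tau$. Hence
$$\mathbb E\tau=\Omega\big(SAD_0\ln(1/\delta)/\ln D_0\big).$$

The larger of these two bounds is at least half their sum, which proves the theorem. ∎
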